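\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Smoothness of GAN Losses from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothness decomposition of Chu, Minami, and Fukumizu bounds the smoothness constant of a GAN objective by $\alpha B + A^2(\beta_1+\beta_2)$, where $\alpha,\beta_1,\beta_2$ describe the optimal discriminators and $A,B$ describe the generator. Its proof rests on a differential calculus for functions of measures. We give a self-contained proof, half a page long, in which one elementary estimate yields the existence of the gradient, its formula, and its Lipschitz constant. One hypothesis needs a correction: the generator must be $A$-Lipschitz in mean square, as the Cauchy--Schwarz step of the original proof already requires. With only the first moment, as printed, the theorem is false. In that case our argument proves it up to a logarithmic factor, which cannot be removed.
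\end{abstract}

\section{Introduction: smoothness without functional derivatives}

A generative adversarial network, or GAN \citep{goodfellow2014}, trains a generator distribution $\mu_\theta$ against a discriminator. When the discriminator is kept optimal, training amounts to gradient descent on
\begin{equation}
F(\theta) := J(\mu_\theta),
\end{equation}
where $J$ is a convex function of measures. If $F$ is bounded below and has an $L$-Lipschitz gradient, then descent with step size $1/L$ drives the gradient to zero. The main theorem of \citet{chu2020} computes such an $L$ from separate conditions on the two networks.

Their proof has three stages. It identifies the optimal discriminator with a functional derivative of $J$, applies a chain rule on the space of measures to obtain $\nabla F$, and estimates the resulting expression. Only the last stage is elementary; the first two are imported from \citet{chu2019}. We ask:
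\begin{enumerate}[label=Q\arabic*.]
\item Can the elementary estimate prove the whole theorem?
\item Which moments of the generator does the theorem need?
\end{enumerate}

We obtain the following answers.
\begin{enumerate}
\item It can. Once the discriminator and the generator are allowed different parameters in the estimate, the first two stages become unnecessary. We recover the same constant $L$ (Theorem~\ref{thm:main}), and we assume no differentiability of $J$ or of $\theta\mapsto\mu_\theta$. The entire proof is Appendix~\ref{app:main}.
\item The Lipschitz condition on the generator must be read in mean square. The printed first-moment statement is false, even if $L$ is replaced by any other finite constant (Proposition~\ref{prop:counter}). For a finite latent space, the mean-square condition is necessary as well as sufficient (Proposition~\ref{prop:necessary}).
\item Under the hypotheses as printed, the same proof shows that $\nabla F$ exists and has a modulus of continuity of order $r\log(1/r)$, which is the best possible order (Proposition~\ref{prop:log}).
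\end{enumerate}
The last two items explain the form of the statement and are not used to prove it.

\subsection{Related work}

\paragraph{Calculus on measures}
The closest work is \citet{chu2020}, whose proof is the only earlier one of the decomposition that we know. Our estimate is their add-and-subtract computation with one more free parameter; the simplification is to use it a second time in place of their chain rule. That chain rule \citep[Theorem~1]{chu2019} goes through Hadamard differentiability and requires the difference quotients of $\mu_\theta$ to converge weakly. This excludes even $\mu_\theta=\delta_{\sin\theta}$, as testing against $\sqrt{|x|}$ at $\theta=0$ shows. More recently, \citet[Proposition~F.3]{caucheteux2026} derive the gradient formula for losses that are assumed to be Wasserstein differentiable.

\paragraph{Envelope arguments}
Trapping the increment of a maximum between the increments at two maximizers is a classical device from the theory of envelope theorems \citep{danskin1966,milgrom2002,oyama2018}. We borrow the device and need none of the theorems. For entropic optimal transport, \citet{sanjabi2018} prove smoothness under uniform bounds. For the same loss, \citet{houdard2021} use the two-sided inequality to prove Lipschitz continuity, and then obtain differentiability from dominated convergence, the Arzel\`a--Ascoli theorem, and a result of \citet{oyama2018}. They also show that the usual gradient formula can fail without regularization, so it does require proof.

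\subsection{Notation}
Throughout, $X\subset\R^d$ is compact, and $\mathcal P(X)$ and $\mathcal M(X)$ are the probability measures and finite signed measures on it. We write $\norm{\cdot}$ for Euclidean and operator norms, $a_+=\max(a,0)$, and $\log_+a=(\log a)_+$. The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\E\norm{x-y}$ over couplings of $x\sim\mu$ and $y\sim\nu$. We call a function $L$-smooth when it is differentiable and its gradient is $L$-Lipschitz.

\section{Smoothness from a single estimate}\label{sec:main}

We work in the setting of \citet{chu2020}. Let $J:\mathcal M(X)\to\R\cup\{\infty\}$ be proper and convex, with conjugate $J^\star(\varphi)=\sup_\nu\,[\int\varphi\,d\nu-J(\nu)]$.

\begin{definition}[Optimal discriminator]\label{def:disc}
A continuous function $\Phi_\mu:X\to\R$ is an \textbf{optimal discriminator} at $\mu\in\mathcal P(X)$ if $J(\mu)=\int\Phi_\mu\,d\mu-J^\star(\Phi_\mu)$.
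\end{definition}

\begin{definition}[Generator]
Fix a probability space $(Z,\omega)$. A \textbf{generator} is a family of measurable maps $f_\theta:Z\to X$, indexed by $\theta\in\R^p$. The law of $f_\theta(z)$ for $z\sim\omega$ is denoted by $\mu_\theta$.
\end{definition}

As in the original, the conditions below presuppose the derivatives they mention: $\Phi_\mu$ is differentiable near $X$, and $\theta\mapsto f_\theta(z)$ is differentiable with Jacobian $Df_\theta(z)$. We state the Lipschitz condition (D1) as a gradient bound, which is how \citet{chu2020} use it. Expectations are over $z\sim\omega$, and we suppress $z$.

\begin{theorem}[Smoothness decomposition]\label{thm:main}
Suppose that $J$ has optimal discriminators such that, for all $x,y\in X$ and $\mu,\nu\in\mathcal P(X)$,
\begin{itemize}[leftmargin=4.5em]
\item[\bf(D1)] $\norm{\nabla\Phi_\mu(x)}\le\alpha$,
\item[\bf(D2)] $\norm{\nabla\Phi_\mu(x)-\nabla\Phi_\mu(y)}\le\beta_1\norm{x-y}$,
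\item[\bf(D3)] $\norm{\nabla\Phi_\mu(x)-\nabla\Phi_\nu(x)}\le\beta_2W_1(\mu,\nu)$.
\end{itemize}
Suppose also that, for all $s,t\in\R^p$,
\begin{itemize}[leftmargin=4.5em]
\item[\bf(G1$^+$)] $(\E\norm{f_s-f_t}^2)^{1/2}\le A\norm{s-t}$,
\item[\bf(G2)] $\E\norm{Df_s-Df_t}\le B\norm{s-t}$.
\end{itemize}
Then $F(\theta)=J(\mu_\theta)$ is $L$-smooth with $L=\alpha B+A^2(\beta_1+\beta_2)$.
\end{theorem}

The proof studies the gradient that generator $t$ receives from the discriminator trained against generator $s$:
\begin{equation}\label{eq:G}
G(s,t):=\E\big[(Df_t)^{\top}\,\nabla\Phi_{\mu_s}(f_t)\big].
\end{equation}
The one estimate we need is
\begin{equation}\label{eq:key}
\norm{G(s,t)-G(\theta,\theta)}\le Lr
\qquad\text{whenever}\quad \norm{s-\theta}\le r\ \text{ and }\ \norm{t-\theta}\le r.
\end{equation}
For $s=t$, it says that the field $\theta\mapsto G(\theta,\theta)$ is $L$-Lipschitz. For $s\ne t$, it says that the discriminators at the two ends of a short step predict the same change in loss, to first order. The true change lies between the two predictions, so the field is the gradient of $F$. Table~\ref{tb:compare} shows what this replaces.

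\begin{table}[h]
\centering
\caption{Ingredients of the two proofs, counting those of the imported results.}
\label{tb:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{5.6cm}l}
\toprule
Claim & \citet{chu2020} & This paper\\
\midrule
$\Phi_\mu$ is a derivative of $J$ & Fenchel--Moreau duality on $\mathcal M(X)$ and an envelope theorem & not needed\\
$\nabla F(\theta)=G(\theta,\theta)$ & Hadamard differentiability of $J$ and weak differentiability of $\mu_\theta$ & \eqref{eq:key}, integrated on a segment\\
$G(\theta,\theta)$ is $L$-Lipschitz & direct estimate & \eqref{eq:key} with $s=t$\\
\bottomrule
\end{tabular}
\end{table}

\section{From second moments to first moments}\label{sec:moments}

In place of (G1$^+$), \citet{chu2020} print the condition
\begin{itemize}[leftmargin=4.5em]
\item[\bf(G1)] $\E\norm{f_s-f_t}\le A\norm{s-t}$.
\end{itemize}
Their term (c) is an expected product of a displacement and a Jacobian, which they bound by the Cauchy--Schwarz inequality. That step needs second moments, and no other proof can avoid them. Take $X=[-1,1]$, $z$ uniform on $\{0,1\}$, and
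\[
f_\theta(z)=z\sin\theta,\qquad J(\mu)=\int\cos(4x)\,d\mu .
\]
The optimal discriminator of a linear loss is its integrand, so $\alpha=4$, $\beta_1=16$, and $\beta_2=0$. Conditions (G1) and (G2) hold with $A=B=\frac12$, giving $L=6$. However, $F(\theta)=\frac12+\frac12\cos(4\sin\theta)$ has $F''(0)=-8$. With infinitely many latent values, smoothness can fail altogether.

\begin{proposition}[No lower moment suffices]\label{prop:counter}
There are a loss and a generator, with $d=p=1$, that satisfy (D1)--(D3), (G1), and (G2), and for which $F'(r)-F'(0)\ge\frac34\,r\log_2(1/r)$ at every $r=2^{-k}$, $k\ge1$. In particular, $F$ is not $L$-smooth for any $L$. The map $\theta\mapsto f_\theta$ is Lipschitz into $L^q(\omega)$ for every $1\le q<2$.
\end{proposition}

On a finite latent space, (G1$^+$) discards no generator for which the printed conclusion is valid.

\begin{proposition}[Necessity]\label{prop:necessary}
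Let $Z$ be finite and let (G2) hold. Suppose that $F$ is $(\alpha B+A^2\beta_1)$-smooth whenever $J(\mu)=\int\varphi\,d\mu$ with $\varphi$ an $\alpha$-Lipschitz, $\beta_1$-smooth function. Then (G1$^+$) holds with the same $A$.
\end{proposition}

Finally, the logarithm in Proposition~\ref{prop:counter} is the worst that can happen under the printed hypotheses.

\begin{proposition}[The first-moment decomposition]\label{prop:log}
Assume (D1)--(D3), (G1), and (G2), with $A,B>0$ and $R:=\operatorname{diam}X>0$. Then $F$ is differentiable, and for $r=\norm{t-\theta}>0$,
\[
\norm{\nabla F(t)-\nabla F(\theta)}\le L(r)\,r,
\qquad
L(r):=\alpha B+A^2\beta_2+\beta_1BR\Big(1+\log_+\frac{2A}{Br}\Big).
\]
\end{proposition}

\section{Recovering the learning rate}

The experiments of \citet{chu2020} use $N$ particles: $z$ is uniform on $\{1,\dots,N\}$, and $f_\theta(z)$ is row $z$ of the matrix $\theta$. Here $B=0$ and $\E\norm{f_s-f_t}^2=\frac1N\norm{s-t}_{\mathrm F}^2$, so (G1$^+$) holds with their constant $A=N^{-1/2}$. The correction therefore leaves their learning rate $N/(\beta_1+\beta_2)$ unchanged. These particles range over all of $\R^d$, but our proof of Theorem~\ref{thm:main} uses compactness only to make the integrals $\int\Phi_{\mu_s}\,d\mu_t$ finite, and here they are finite sums.

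\section{Future work}

\paragraph{Lagging discriminators}
Estimate \eqref{eq:key} also bounds the gradient error caused by a discriminator that was optimal a few steps earlier. It would be useful to extend it to discriminators that are never exactly optimal.

\paragraph{Continuous latent spaces}
Proposition~\ref{prop:necessary} uses test functions concentrated near finitely many points. We do not know a comparably simple necessary and sufficient condition when $\omega$ has no atoms.

\appendix

\section{Proof for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fatou's lemma, applied to difference quotients in (G1$^+$), gives $\E\norm{Df_t\,v}^2\le A^2$ for every $t$ and every unit vector $v$. In particular, $G$ in \eqref{eq:G} is well defined.

\emph{The estimate.} Let $s$ and $t$ be within distance $r$ of $\theta$, and put $u=\nabla\Phi_{\mu_s}(f_t)$ and $u_0=\nabla\Phi_{\mu_\theta}(f_\theta)$. Since $W_1(\mu_s,\mu_\theta)\le\E\norm{f_s-f_\theta}\le Ar$, conditions (D1)--(D3) give $\norm u\le\alpha$ and $\norm{u-u_0}\le\beta_1\norm{f_t-f_\theta}+\beta_2Ar$. Hence, by (G2), every unit vector $v$ satisfies
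\begin{align}
v\cdot\big(G(s,t)-G(\theta,\theta)\big)
&=\E\big[u\cdot(Df_t-Df_\theta)v\big]+\E\big[(u-u_0)\cdot Df_\theta\,v\big]\notag\\
&\le\alpha Br+\beta_1\,\E\big[\norm{f_t-f_\theta}\,\norm{Df_\theta\,v}\big]+\beta_2A^2r.\label{eq:split}
\end{align}
The remaining expectation is at most $A^2r$ by Cauchy--Schwarz. This proves \eqref{eq:key}.

\emph{The conclusion.} By Definition~\ref{def:disc}, $J$ is finite on $\mathcal P(X)$ and $J(\nu)\ge\int\Phi_\mu\,d\nu-J^\star(\Phi_\mu)=J(\mu)+\int\Phi_\mu\,d(\nu-\mu)$. Applying this at both ends of a step $h$ gives
\[
\Delta(\theta)\le F(\theta+h)-F(\theta)\le\Delta(\theta+h),
\]
where
\[
\Delta(s):=\E\big[\Phi_{\mu_s}(f_{\theta+h})-\Phi_{\mu_s}(f_\theta)\big]=\int_0^1G(s,\theta+\tau h)\cdot h\,d\tau .
\]
The last equality follows from the fundamental theorem of calculus and Fubini's theorem, because $\E\,|\frac{d}{d\tau}\Phi_{\mu_s}(f_{\theta+\tau h})|\le\alpha A\norm h$.\footnote{Continuity of the Jacobian is not required. A function that is differentiable at every point of $[0,1]$, with integrable derivative, is the integral of its derivative up to a constant \citep[Theorem~7.21]{rudin1987}; by Tonelli's theorem this applies for almost every $z$. The map $(\theta,z)\mapsto f_\theta(z)$ is continuous in $\theta$ and measurable in $z$, hence jointly measurable, and so are the limits of its difference quotients.}
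By \eqref{eq:key} with $r=\norm h$, both $\Delta(\theta)$ and $\Delta(\theta+h)$ are within $L\norm h^2$ of $G(\theta,\theta)\cdot h$. Thus $F$ is differentiable with $\nabla F(\theta)=G(\theta,\theta)$, and \eqref{eq:key} with $s=t$ says that $\nabla F$ is $L$-Lipschitz.
\end{proof}

\section{Proofs for Section~\ref{sec:moments}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X=[-\frac\pi2,\frac\pi2]$ and $J(\mu)=\int\frac12x^2\,d\mu$, so that $(\alpha,\beta_1,\beta_2)=(\frac\pi2,1,0)$. On $Z=\{1,2,\dots\}$ take
\[
\omega(\{n\})=3\cdot4^{-n},\qquad f_\theta(n)=\arctan(2^n\theta).
\]
We have $|f_s(n)-f_t(n)|\le2^n|s-t|$ and $\sum_n4^{-n}2^{qn}<\infty$ for $q<2$. This gives the $L^q$ claim, including (G1). Since $|\arctan''x|\le2\min(|x|,1/|x|)$, summing two geometric series gives
\[
\E\,|\partial_\theta^2f_\theta|=3\sum_{n\ge1}|\arctan''(2^n\theta)|\le24
\]
for every $\theta$. Integrating in $\theta$ gives (G2) with $B=24$. Finally, the series
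\[
F'(\theta)=3\sum_{n\ge1}2^{-n}\,\frac{\arctan(2^n\theta)}{1+4^n\theta^2}
\]
converges uniformly, which justifies termwise differentiation, and $F'(0)=0$. At $\theta=2^{-k}$ all terms are positive. Each of the first $k$ contributes at least $\frac34\theta$, because $\arctan(x)/(1+x^2)\ge x/4$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Fix $\theta$ and a unit vector $v$, and let $S=f_\theta(Z)$. Take $\varepsilon>0$ so small that distinct points of $S$ are more than $4\varepsilon$ apart, and define
\[
\varphi(x)=\psi(\operatorname{dist}(x,S)),\qquad
\psi(\rho)=\int_0^\rho\big(\min(a,2\varepsilon-a)\big)_+\,da .
\]
The gradient of $\varphi$ is continuous, has norm at most $\varepsilon$, and vanishes outside the balls of radius $2\varepsilon$ around the points of $S$. Inside them it is piecewise smooth, and the Hessian eigenvalues $\psi''(\rho)$ and $\psi'(\rho)/\rho$ lie in $[-1,1]$. So $\varphi$ is $\varepsilon$-Lipschitz and $1$-smooth, and the corresponding $F$ is $(\varepsilon B+A^2)$-smooth. It attains its minimum value $0$ at $\theta$, so for small $\tau$,
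\[
\tfrac12\,\E\norm{f_{\theta+\tau v}-f_\theta}^2=F(\theta+\tau v)\le\tfrac12(\varepsilon B+A^2)\tau^2 .
\]
Dividing by $\tau^2$ and letting $\tau\to0$ and then $\varepsilon\to0$ gives $\E\norm{Df_\theta\,v}^2\le A^2$. The mean value inequality in the finite-dimensional space $L^2(\omega;\R^d)$ now yields (G1$^+$).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Under (G1), Fatou's lemma gives $\E\norm{Df_t\,v}\le A$ for unit $v$. This suffices for everything in Appendix~\ref{app:main} except the bound on the expectation in \eqref{eq:split}. For $\norm{t-\theta}\le r$, write that expectation as $r\,\E[UV]$, where $U=\norm{f_t-f_\theta}/r$ and $V=\norm{Df_\theta\,v}$.

As in the classical proof of Landau's interpolation inequality, we compare the derivative with a chord. For any $\rho>0$ we have $\norm{f_{\theta+\rho v}-f_\theta}\le R$, and so, almost surely,
\[
V\le\frac R\rho+\frac1\rho\int_0^\rho\norm{Df_{\theta+\tau v}-Df_\theta}\,d\tau .
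\]
By (G2), the last term has expectation at most $B\rho/2$. Choosing $\rho=R/\lambda$ and recalling that $\E V\le A$, we get
\[
\E(V-\lambda)_+\le\min\Big(A,\frac{BR}{2\lambda}\Big)\qquad\text{for all }\lambda>0,
\]
uniformly in $\theta$ and $v$. The variable $U$ is at most an average of variables of the form $V$ along the segment from $\theta$ to $t$, so by Jensen's inequality it obeys the same bound. Since $U\le R/r$,
\[
UV=\int_0^U(U+V-2\lambda)\,d\lambda\le\int_0^{R/r}\big[(U-\lambda)_++(V-\lambda)_+\big]\,d\lambda .
\]
Taking expectations,
\[
\E[UV]\le\int_0^{R/r}\min\Big(2A,\frac{BR}{\lambda}\Big)\,d\lambda\le BR\Big(1+\log_+\frac{2A}{Br}\Big).
\]
Thus \eqref{eq:key} holds with $L(r)$ in place of $L$. Because $L(r)r^2=o(r)$ as $r\to0$, the conclusion follows as in Appendix~\ref{app:main}.
\end{proof}

\end{document}
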